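# Smallest solutions of the stochastic bounded real inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable deterministic system, the solutions of the bounded real inequality lie between two extremal ones. With multiplicative noise the largest solution survives, and Damm, Benner and Hauth use lower bounds in place of the smallest. We study how far such bounds can be improved, for mean-square stable systems of order $n$ with definite controllability Gramian and levels above the stochastic $H^\infty$-norm. A smallest solution exists exactly if the Riccati equation has a solution with inverse positive derivative. Deciding this is coNP-hard, even with one input, one output and one noise term. Nevertheless, almost every such system without feedthrough and with $n\ge3$ has a smallest solution at all levels close to its norm. In the worst case, the best matrix lower bound loses a factor between $n-1$ and $n$.

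## 1 Introduction

For a stable and controllable deterministic system, the bounded real inequality has a largest and a smallest solution at every level above the $H^\infty$-norm [1]. They represent the available storage and the required supply [2], and both can be read off from a Hamiltonian matrix.

For systems with multiplicative noise, one half of this picture is well understood. The largest solution exists and can be computed by Newton's method [3, 4, 5]. A recent large-scale treatment of the passive case is [6], where the opposite sign convention makes it the minimal solution.

Much less is known about the other end of the solution set. Damm, Benner and Hauth [7] meet it in their algorithm for the stochastic $H^\infty$-norm. Their Newton iterates decrease, so a lower bound for all solutions gives a test for rejecting a level. They derive a trace bound, and they obtain a matrix bound by dropping the noise. The same issue arises for the type II Gramians of Benner, Damm and Rodriguez Cruz [8]. That paper gives an example of order two in which the Gramian equation has no definite solution, and it points out the lack of solvability criteria.

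The ideal lower bound would be a smallest solution of the stochastic inequality itself. We characterize its existence and show that both existence and nonexistence are typical, in different parameter ranges. Our main result is that telling the two cases apart is coNP-hard. Hardness is known for nonnegativity of general biquadratic forms [9] and for containment of general spectrahedra [10]. The new step is to realize it within the bounded real inequality of a single-input single-output system driven by one Wiener process.

Section 2 fixes the setting and sharpens the trace bound. Section 3 treats the existence of a smallest solution. Section 4 gives limits on the quality and the computability of arbitrary lower bounds. The proofs are collected in Appendix A.

## 2 The stochastic bounded real inequality

Let $w$ be a real standard Wiener process and
$$dx=(Ax+Bu)\,dt+Nx\,dw,\qquad y=Cx+Du, \tag{1}$$
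with real coefficients, $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. We call $(A,N)$ *stable* if $\mathcal E\|x(t)\|^2\to0$ for $u=0$ and every initial state. **Stability is assumed throughout.** The stochastic $H^\infty$-norm $\|\mathbb L\|$ is the norm of $u\mapsto y$ on square integrable non-anticipating processes, for $x(0)=0$.

The space $\mathbb S^n$ of real symmetric matrices carries the Loewner order and the scalar product $\langle X,Y\rangle=\operatorname{tr}XY$. An operator on $\mathbb S^n$ is *positive* if it preserves nonnegative definiteness. It is *inverse positive* if it has a positive inverse. For $F\in\mathbb R^{n\times n}$ put
$$T_F(X)=F^TX+XF+N^TXN .$$

We use two facts from [5, Chapter 3].

- The spectral abscissa of $T_F$ is an eigenvalue of $T_F$ and of $T_F^*$, in each case with a nonnegative definite eigenvector.
- Stability of $(F,N)$ is equivalent to each of the following: this abscissa is negative; $-T_F$ is inverse positive; $T_F(Y)<0$ for some $Y>0$.

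The controllability Gramian $P\ge0$ is defined by $T_A^*(P)=-BB^T$. It is definite if $(A,B)$ is controllable.

### 2.1 The largest solution

For $\gamma>\|D\|_2$ let $Q_\gamma=\gamma^2I-D^TD$ and
$$\mathcal R_\gamma(X)=T_A(X)-C^TC-(B^TX-D^TC)^TQ_\gamma^{-1}(B^TX-D^TC).$$
Our object is the closed convex set
$$\mathcal S_\gamma=\{X\in\mathbb S^n:\ \mathcal R_\gamma(X)\ge0\}.$$
A *lower bound* is a matrix $L\in\mathbb S^n$ with $L\le X$ for all $X\in\mathcal S_\gamma$. A *smallest solution* is a lower bound that belongs to $\mathcal S_\gamma$.

With $A_X=A-BQ_\gamma^{-1}(B^TX-D^TC)$ and $G_\gamma=BQ_\gamma^{-1}B^T$ we have
$$\mathcal R_\gamma(X+\Delta)=\mathcal R_\gamma(X)+T_{A_X}(\Delta)-\Delta G_\gamma\Delta . \tag{2}$$
Thus $\mathcal R_\gamma$ is concave, and $T_{A_X}$ is its derivative at $X$.

**Theorem 2.1** ([3]; [7, Theorem 2.2, Remark 2.3, Corollary 2.4]). *Let $\gamma>\|D\|_2$.*

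*(i) We have $\|\mathbb L\|<\gamma$ if and only if $\mathcal R_\gamma(X)>0$ for some $X<0$. Then $\mathcal S_\gamma$ has a largest element $X_+(\gamma)$.*

*(ii) If $P>0$, then $\|\mathbb L\|\le\gamma$ if and only if $\mathcal S_\gamma\neq\emptyset$. If moreover $\gamma=\|\mathbb L\|$, the equation $\mathcal R_\gamma(X)=0$ has a largest solution $X_+(\gamma)$, and the derivative there has spectral abscissa zero.*

Suppose that $N=0$, that $(A,B)$ is controllable and that $\gamma>\|\mathbb L\|$. Then there is also a smallest solution $X_-^{\det}$, and the spectrum of $A_{X_-^{\det}}$ lies in the open right half-plane [1]. Lemma 2.6 of [7] observes that $X_-^{\det}$ remains a lower bound when noise is added.

### 2.2 Boundedness of the solution set

**Lemma 2.2.** *Every $X\in\mathcal S_\gamma$ satisfies $X\le0$ and*
$$\operatorname{tr}(-B^TXB)\le\gamma^2\operatorname{tr}(B^TP^\dagger B)\le m\gamma^2\|B^TP^\dagger B\|_2 .$$
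*If $P>0$, then $\mathcal S_\gamma$ is compact.*

This replaces the factor $m^2$ of [7, Lemma 2.5] by $m$. No smaller factor is possible: equality holds for $-A=B=I$, $N=0$, $C=0$, $D=0$ and $X=-2\gamma^2I$.

## 3 Existence of a smallest solution

### 3.1 A criterion

**Theorem 3.1.** *Let $\gamma>\|\mathbb L\|$. A matrix $X$ is the smallest solution if and only if $\mathcal R_\gamma(X)=0$ and $T_{A_X}$ is inverse positive.*

For the largest solution it is $-T_{A_X}$ that has to be inverse positive, and this is decided by a single eigenvalue. The change of sign leads to a much harder condition.

### 3.2 Two typical situations

Call a pair of matrices *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^n$.

**Theorem 3.2.** *Let $P>0$, $\gamma_0=\|\mathbb L\|>\|D\|_2$ and $X_0=X_+(\gamma_0)$. Assume that $(A_{X_0},N)$ is irreducible. Then a smallest solution $X_-(\gamma)$ exists for all $\gamma>\gamma_0$ sufficiently close to $\gamma_0$. For some $U>0$,*
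$$X_\pm(\gamma)=X_0\pm\sqrt{\gamma-\gamma_0}\;U+O(\gamma-\gamma_0).$$
*If $n\ge3$ and $D=0$, the assumptions hold for Lebesgue-almost all $(A,N,B,C)$ with $(A,N)$ stable.*

The mechanism is that of the anti-maximum principle of Clément and Peletier [11]. Just after the principal eigenvalue has crossed zero, its eigenprojection dominates the inverse.

One might also expect $X_-^{\det}$ to continue as a smallest solution under weak noise. This typically fails.

**Theorem 3.3.** *Let $n\ge3$, let $A$ be Hurwitz and $(A,B)$ controllable, and fix $\gamma$ above the deterministic $H^\infty$-norm. Assume that $(A_{X_-^{\det}},N)$ is irreducible. Then, for all sufficiently small $\varepsilon>0$, the system with noise matrix $\varepsilon N$ has no smallest solution. If $m<n$, the irreducibility assumption holds for almost all $N$.*

**Example 3.4.** Let $A=-I_2$, $N=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $B=C^T=e_1$ and $D=0$. Then $\|\mathbb L\|=4/3$. For $\gamma>4/3$, a smallest solution exists if and only if
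$$\gamma\le(11\sqrt2-15)^{-1/2}\approx1.3407 .$$

### 3.3 The decision problem

**Theorem 3.5.** *It is coNP-hard to decide whether a stable system (1) with rational coefficients has a smallest solution. This holds under the restrictions*
$$m=p=1,\qquad D=0,\qquad P>0,\qquad \|\mathbb L\|\le\tfrac65,\qquad\gamma=\tfrac32,$$
*with all numerators and denominators polynomially bounded in $n$. It still holds if we are given a rational solution $X_*$ of $\mathcal R_\gamma(X)=0$ and are promised that no other matrix can be the smallest solution.*

The difficulty is therefore not caused by a nearly critical level or by the need to solve the Riccati equation. It is already coNP-hard to verify that one explicit matrix is a lower bound.

A *type II Gramian* [8] is a matrix $W>0$ with
$$T_A(W^{-1})\le-W^{-1}BB^TW^{-1}.$$
Smaller Gramians give better error bounds for balanced truncation.

**Corollary 3.6.** *It is coNP-hard to decide whether a stable system with rational coefficients, $m=1$ and $P>0$ has a smallest type II Gramian.*

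## 4 General lower bounds

If no smallest solution exists, one may still hope for a bound that is nearly attained in every direction. Call a lower bound $L$ *$\kappa$-tight* if
$$-v^TLv\le\kappa\max_{X\in\mathcal S_\gamma}(-v^TXv)\qquad\text{for all }v\in\mathbb R^n .$$
A smallest solution is $1$-tight.

**Theorem 4.1.**

*(i) If $P>0$ and $\gamma>\|\mathbb L\|$, there is an $n$-tight lower bound.*

*(ii) Let $n\ge3$ and $1\le\kappa<n-1$. There are a stable pair $(A,N)$ and a column $B$, with $(A,B)$ controllable, that have the following property. For every $C$, for $D=0$ and for all sufficiently large $\gamma$, no lower bound is $\kappa$-tight.*

Part (i) is the classical determinant maximization argument [12]. The system in (ii) extends the coupling of [8, Example II.5] to $n-1$ states, which a single noise term decorrelates.

A more modest aim is the best bound of the form $-\varrho I$, given by $\varrho=\max_{X\in\mathcal S_\gamma}\|X\|_2$. Without noise, $\varrho=\|X_-^{\det}\|_2$.

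**Theorem 4.2.** *Unless $\mathrm P=\mathrm{NP}$, the number $\varrho$ cannot be approximated within any constant factor in polynomial time. This holds for stable rational systems with $m=1$, $N^2=0$, $P>0$, $C=0$, $D=0$ and $\gamma=1$.*

Under the same complexity assumption, no polynomial-time method can therefore always return a lower bound with $\|L\|_2\le\kappa\varrho$, for any constant $\kappa$. The choice $C=0$ is only a convenience. By (9) below, an output with $\|\mathbb L\|\le1/2$ changes $\varrho$ by at most a factor two.

## 5 Conclusions

The two bounds of [7] allow different kinds of improvement. The trace bound can be reduced by a factor $m$, and that is optimal. The matrix bound can typically be replaced by an exact smallest solution close to the norm. In general, however, the existence of that solution is coNP-hard to decide, and every matrix bound may lose a factor of order $n$.

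These statements concern the lower end of the solution set. They do not imply that the norm itself is hard to compute. The best polynomial-time approximation factor for $\varrho$ is not determined here.

## A Appendix

### A.1 Boundedness and existence

*Proof of Lemma 2.2.* Let $Y=T_A(X)$. By the Schur complement,
$$\begin{bmatrix}Y&XB\\B^TX&\gamma^2I\end{bmatrix}\ge\begin{bmatrix}C^T\\D^T\end{bmatrix}\begin{bmatrix}C&D\end{bmatrix}\ge0 .$$
Hence $Y\ge\gamma^{-2}XBB^TX\ge0$, and stability gives $X\le0$. For $\mu=\operatorname{tr}(-B^TXB)$ we obtain
$$\mu=\langle Y,P\rangle\ge\gamma^{-2}\|P^{1/2}XB\|_F^2 .$$
If $Pv=0$, then $v^TNPN^Tv=-\|B^Tv\|^2$, so $B^Tv=0$. Thus $\operatorname{im}B\subset\operatorname{im}P$. The Cauchy–Schwarz inequality now yields
$$\mu^2\le\operatorname{tr}(B^TP^\dagger B)\,\|P^{1/2}XB\|_F^2\le\gamma^2\mu\operatorname{tr}(B^TP^\dagger B).$$
If $P>0$, the bound on $\langle Y,P\rangle$ bounds $Y\ge0$, and hence $X=T_A^{-1}(Y)$. $\square$

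*Proof of Theorem 3.1.* Write $T=T_{A_X}$. If $\mathcal R_\gamma(X)=0$, then (2) gives
$$T(X'-X)\ge0\qquad\text{for all }X'\in\mathcal S_\gamma. \tag{3}$$
This proves sufficiency.

Conversely, let $X$ be smallest. It is not an interior point of $\mathcal S_\gamma$, so $\mathcal R_\gamma(X)$ is singular. Let the columns of $V$ be an orthonormal basis of its kernel.

If $V^TT(\Delta)V>0$, then (2) and a Schur complement show that $\mathcal R_\gamma(X+t\Delta)>0$ for small $t>0$. Hence $\Delta\ge0$. One such direction is $\Delta_0=X'-X$, where $\mathcal R_\gamma(X')>0$. Adding small multiples of $\Delta_0$, we conclude that
$$V^TT(\Delta)V\ge0\quad\Longrightarrow\quad\Delta\ge0 .$$
Applied to $\pm\Delta$, this shows that $\Delta\mapsto V^TT(\Delta)V$ is injective on $\mathbb S^n$. So $V$ is square, which means $\mathcal R_\gamma(X)=0$. The implication then says that $T$ is inverse positive. $\square$

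*Proof of Theorem 3.2.* Write $F=A_{X_0}=A-BK$, with $K=Q_{\gamma_0}^{-1}(B^TX_0-D^TC)$, and $G=G_{\gamma_0}$.

*The critical eigenvalue.* Suppose that $Y\ge0$, $T_F(Y)=0$ and $Yv=0$. From $v^TT_F(Y)v=0$ we get $YNv=0$. Then $T_F(Y)v=0$ gives $YFv=0$. By irreducibility, $Y=0$ or $Y>0$. The same holds for $T_F^*$.

Since the spectral abscissa is zero, there are thus $U,V>0$ with $T_F(U)=0$, $T_F^*(V)=0$ and $\langle U,V\rangle=1$. For any $Y\in\ker T_F$, some $Y+sU$ is nonnegative definite and singular, hence zero. Also $U\notin\operatorname{im}T_F=V^\perp$. So zero is an algebraically simple eigenvalue.

*The solution curve.* The derivative of $\mathcal R_\gamma(X_0)$ with respect to $\gamma$ at $\gamma_0$ is $E=2\gamma_0K^TK$. As $(A,N)$ is stable and $(F,N)$ is not, $BK\ne0$. Therefore
$$a=\langle V,E\rangle>0,\qquad b=\langle V,UGU\rangle>0 .$$
The map $(W,\eta)\mapsto T_F(W)+\eta E$ is a bijection from $V^\perp\times\mathbb R$ onto $\mathbb S^n$. The implicit function theorem gives analytic functions $\gamma(t)$ and $W(t)\in V^\perp$, with $\gamma(0)=\gamma_0$ and $W(0)=0$, such that
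$$X(t)=X_0+tU+W(t)\quad\text{solves}\quad\mathcal R_{\gamma(t)}(X)=0 .$$
The first-order terms give $W'(0)=0$ and $\gamma'(0)=0$. Pairing the second-order terms with $V$ gives
$$\gamma(t)=\gamma_0+(b/a)t^2+O(t^3).$$

*The sign of the inverse.* Along the curve, $A_{X(t)}=F-tGU+O(t^2)$. The simple eigenvalue of $T_{A_{X(t)}}$ near zero is therefore $\lambda(t)=-2bt+O(t^2)$, and
$$\lambda(t)\,T_{A_{X(t)}}^{-1}\longrightarrow\langle V,\cdot\rangle\,U\qquad(t\to0).$$
The limit maps the compact set $\{Y\ge0:\operatorname{tr}Y=1\}$ to positive definite matrices. Hence the left-hand side is positive for small $t\neq0$. By (3), $X(t)$ is the smallest solution for $t<0$ and the largest for $t>0$. Solving for $t$ and rescaling $U$ gives the expansion.

*Genericity.* Let $D=0$ and $n\ge3$. For almost all data, $(A,B)$ is controllable and $(A,C)$ is observable. Then $P>0$ and $\|\mathbb L\|>0$. Every $X\in\mathcal S_\gamma$ is negative definite, because $A^TX+XA\ge C^TC$ and $A$ is Hurwitz. In terms of $F=A_X$, the Riccati equation reads
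$$F^TX+XF=C^TC-N^TXN-\gamma^{-2}XBB^TX .$$

Fix $0<k<n$. Consider the semialgebraic set of tuples $(\mathcal V,N,B,C,\gamma,X,F)$ that satisfy this equation, where $X<0$ and $\mathcal V$ is a $k$-dimensional subspace invariant under $N$ and $F$.

The pairs $(\mathcal V,N)$ form a set of dimension $n^2$. With all other entries fixed, two choices of $F$ differ by a matrix that is skew-adjoint for the scalar product $-X$ and preserves $\mathcal V$. It then also preserves the orthogonal complement of $\mathcal V$ for that scalar product. Such matrices form a space of dimension $\binom n2-k(n-k)$.

The set of tuples thus has dimension at most
$$2n^2+nm+np+1-k(n-k)<2n^2+nm+np .$$
Since $A=F+\gamma^{-2}BB^TX$, the corresponding data $(A,N,B,C)$ form a null set. $\square$

*Proof of Theorem 3.3.* Strict inequalities persist under small perturbations. So for small $\varepsilon$ the system is stable and has norm below $\gamma$. Suppose it has smallest solutions $X_\varepsilon$ along a sequence $\varepsilon\to0$.

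Since $X_\varepsilon\le0$, it satisfies the deterministic inequality, and $X_\varepsilon\ge X_-^{\det}$. Let $X'$ be a strict deterministic solution and $0<\theta<1$. Then $(1-\theta)X_-^{\det}+\theta X'$ is also strict, so it eventually lies above $X_\varepsilon$. It follows that $X_\varepsilon\to X_-^{\det}$. Hence $F_\varepsilon=A_{X_\varepsilon}$ tends to $F=A_{X_-^{\det}}$, and $-F_\varepsilon$ is eventually Hurwitz.

Let $E_\varepsilon$ be the orthogonal projector onto an $F_\varepsilon$-invariant subspace of dimension one or two. Along a subsequence, $E_\varepsilon\to E$. Adjoints of positive operators are positive. By Theorem 3.1, the solution of
$$F_\varepsilon M_\varepsilon+M_\varepsilon F_\varepsilon^T+\varepsilon^2NM_\varepsilon N^T=E_\varepsilon$$
therefore satisfies $M_\varepsilon\ge0$. In integral form,
$$M_\varepsilon+\varepsilon^2\int_0^\infty e^{-F_\varepsilon t}NM_\varepsilon N^Te^{-F_\varepsilon^Tt}\,dt=\int_0^\infty e^{-F_\varepsilon t}E_\varepsilon e^{-F_\varepsilon^Tt}\,dt .$$
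The right-hand side vanishes on $\ker E_\varepsilon$. All terms on the left are nonnegative definite, so the integrand at $t=0$ gives $(I-E_\varepsilon)NM_\varepsilon=0$.

In the limit, $(I-E)NM=0$, where $M=\int_0^\infty e^{-Ft}Ee^{-F^Tt}dt$. The subspace $\operatorname{im}E$ is $F$-invariant, so it equals $\operatorname{im}M$. It is therefore $N$-invariant as well. As $n\ge3$, this contradicts irreducibility.

If $m<n$, controllability of $(F,B)$ shows that $F$ is not a multiple of $I$. For $0<k<n$, its $k$-dimensional invariant subspaces $\mathcal V$ then form a lower-dimensional subset of the Grassmannian. The corresponding pairs $(\mathcal V,N)$ with $N\mathcal V\subset\mathcal V$ have dimension less than $n^2$. $\square$

*Verification of Example 3.4.* We have $T_A(I)=-I$ and $P=\operatorname{diag}(2,1)/3$. The set $\mathcal S_\gamma$ is invariant under a change of sign of the off-diagonal entry. So it contains a diagonal matrix if it is nonempty, and a smallest solution must be diagonal. For $X=-\operatorname{diag}(z_1,z_2)$,
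$$\mathcal R_\gamma(X)=\operatorname{diag}(2z_1-z_2-1-z_1^2/\gamma^2,\ 2z_2-z_1).$$
This gives $\|\mathbb L\|=4/3$. The diagonal solutions of the equation satisfy $f(\frac32-f)=\gamma^{-2}$, where $f=z_1/\gamma^2$.

The derivative is singular for $f\in\{\frac34,1\}$. Otherwise its inverse acts on the diagonal and on the off-diagonal entry by
$$\frac1{4f-3}\begin{bmatrix}2&1\\1&2-2f\end{bmatrix}\qquad\text{and}\qquad\frac1{f-1},$$
respectively. Testing on matrices of rank one shows that it is positive exactly if $\frac34<f<1$ and
$$\frac1{1-f}\le\frac{1+2\sqrt{1-f}}{4f-3}.$$
This means $\frac34<f\le2\sqrt2-2$, that is, $11\sqrt2-15\le\gamma^{-2}<\frac9{16}$. $\square$

### A.2 The reduction

*Proof of Theorem 3.5.* Take a graph with $d\ge5$ vertices, adjacency matrix $H$ and clique number $\omega$, and an integer $2\le k<d$. Deciding whether $\omega\le k$ is coNP-complete. We encode this question first in an operator on $\mathbb S^d$, then in an operator $T_F$ with one noise term, and finally in a system (1).

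**Step 1: an operator with an explicit inverse.** On $[\frac12,1]$ let
$$\tau(\lambda)=\tfrac12(\lambda^{-1}-1)(d-2-\lambda).$$
We have $\tau(\frac12)>1$, $\tau(1)=0$ and $|\tau'|\le2d$. Since $\frac1k-\frac1{k+1}\ge d^{-2}$, we can find a multiple $\lambda\in(\frac12,1)$ of $1/(4d^3)$ with
$$1-\frac1k+\frac1{3d^2}\le\tau(\lambda)<1-\frac1{k+1}.$$
Put $c=d-\lambda$. With $\circ$ denoting the entrywise product, define
$$\Theta(Y)=(\operatorname{tr}Y)I-cY+2H\circ Y .$$
Then $\operatorname{tr}\Theta(Y)=\lambda\operatorname{tr}Y$, and
$$c\,\Theta^{-1}(S)=\frac{\operatorname{tr}S}{\lambda}I-S-\frac2{c-2}H\circ S .$$

For unit vectors $x,y$, the vector $z=x\circ y$ has $\|z\|_1\le1$, and
$$c\,x^T\Theta^{-1}(yy^T)x=\frac1\lambda-(x^Ty)^2-\frac2{c-2}z^THz .$$
By the Motzkin–Straus theorem [13], the maximum of $z^THz$ on the standard simplex is $1-1/\omega$. The minimum of the last expression is therefore
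$$\frac2{c-2}\Big(\tau(\lambda)-1+\frac1\omega\Big).$$
It is attained when $x=y$ is the entrywise square root of a maximizer. With $\delta=1/(2d^4)$ we conclude that
$$\begin{aligned}\omega\le k&\ \Longrightarrow\ \Theta^{-1}(S)\ge\delta(\operatorname{tr}S)I\ \text{ for all }S\ge0,\\ \omega>k&\ \Longrightarrow\ \Theta^{-1}\text{ is not positive.}\end{aligned}\tag{4}$$

**Step 2: a representation of $\Theta$.** Let $r=\binom d2$. For each pair $i<j$, take $e_ie_j^T+e_je_i^T$ if the pair is an edge, and $e_ie_j^T-e_je_i^T$ otherwise. Call these matrices $J_1,\dots,J_r$. They satisfy
$$\sum_lJ_lYJ_l^T=(\operatorname{tr}Y)I-Y+2H\circ Y .$$
In particular, $J=[J_1,\dots,J_r]$ has $\|J\|_2^2=d-1$. Put $\alpha=3d^3$ and
$$E=[I_d,\dots,I_d]^T\in\mathbb R^{rd\times d},\qquad K=\alpha E^T+J,$$
$$F_0=-\tfrac12(c-1+r\alpha^2)I-\alpha\sum_lJ_l .$$
The terms containing $\alpha$ cancel in
$$F_0Y+YF_0^T+K(I_r\otimes Y)K^T=\Theta(Y). \tag{5}$$
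The large value of $\alpha$ will preserve positivity on the auxiliary states introduced next.

**Step 3: one noise term.** Let $\Sigma$ be the lower block shift on $(\mathbb R^d)^r$, and set
$$\Lambda=-\tfrac12(I+\Sigma)(I-\Sigma)^{-1}=-\tfrac12I-\Sigma-\dots-\Sigma^{r-1}.$$
This matrix is Hurwitz, with $\Lambda+\Lambda^T=-EE^T$ and $\|\Lambda^{-1}\|_2\le4r$. Let $M=\Gamma(S)$ denote the solution of $\Lambda M+M\Lambda^T=-S$. Then
$$\Gamma(EYE^T)=I_r\otimes Y,\qquad\operatorname{tr}\big(E^T\Gamma(S)E\big)=\operatorname{tr}S .$$

The equation for $M$ is equivalent to $M-\Sigma M\Sigma^T=(I-\Sigma)S(I-\Sigma)^T$. As $\Sigma^r=0$, this gives $\operatorname{tr}\Gamma(S)\le4r\operatorname{tr}S$ for $S\ge0$. Using $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and $4r\le2d^2$, we obtain for $S\ge0$
$$\operatorname{tr}\big(K\Gamma(S)K^T\big)\ge\Big(\frac{\alpha^2}2-4rd\Big)\operatorname{tr}S\ge\Big(1+\frac{4r}\delta\Big)\operatorname{tr}S. \tag{6}$$

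Now let $\beta=d^9$, $n=(r+1)d$ and
$$F^T=\begin{bmatrix}F_0&0\\0&\beta^2\Lambda\end{bmatrix},\qquad N^T=\begin{bmatrix}0&K\\\beta E&0\end{bmatrix}.$$
Consider the equation
$$T_F\left(\begin{bmatrix}Y_1&Y_3\\Y_3^T&Y_2\end{bmatrix}\right)=\begin{bmatrix}S_1&\beta S_3\\\beta S_3^T&\beta^2S_2\end{bmatrix}.$$
Its three blocks are
$$\begin{aligned}F_0Y_1+Y_1F_0^T+KY_2K^T&=S_1,\\ \Lambda Y_2+Y_2\Lambda^T+EY_1E^T&=S_2,\\ \beta Y_3\Lambda^T+KY_3^TE^T+\beta^{-1}F_0Y_3&=S_3 .\end{aligned}$$
By (5), the first two are equivalent to
$$\Theta(Y_1)=S_1+K\Gamma(S_2)K^T,\qquad Y_2=I_r\otimes Y_1-\Gamma(S_2). \tag{7}$$
Since $\|E\|_2\le d$, $\|K\|_2\le3d^4$ and $\|F_0\|_2\le3d^8$, the third gives
$$\|S_3\|_2\ge(\tfrac12d^7-3d^5-1)\|Y_3\|_2\ge\delta^{-1}\|Y_3\|_2 .$$
Thus $T_F$ is injective, and hence invertible.

Suppose that $T_F(Y)\ge0$, and let $s=\operatorname{tr}S_1+\operatorname{tr}S_2$. Then $S_1,S_2\ge0$ and $\|S_3\|_2\le s$. Taking traces in (7) and using (6) gives $\lambda\operatorname{tr}Y_1\ge s$. So for every graph,
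$$Y\le0\ \text{ and }\ T_F(Y)\ge0\quad\Longrightarrow\quad Y=0. \tag{8}$$

If $\omega\le k$, then (4), (6), (7) and the estimate for $Y_3$ yield
$$Y_1\ge(\delta s+4r\operatorname{tr}S_2)I,\qquad Y_2\ge\delta sI,\qquad\|Y_3\|_2\le\delta s ,$$
so that $Y\ge0$. If $\omega>k$, take $S_2=0$ and $S_3=0$. By (4) and (7), some $S_1\ge0$ gives $Y_1\not\ge0$. Therefore *$T_F$ is inverse positive if and only if $\omega\le k$.*

**Step 4: the system.** By (7),
$$Z:=T_F^{-1}(e_1e_1^T)=\tfrac1c\,I_{r+1}\otimes(\lambda^{-1}I_d-e_1e_1^T)>0 .$$
Define
$$B=Z^{-1}e_1,\qquad C=e_1^T,\qquad D=0,\qquad A=F-\tfrac43BC .$$
Then $T_A(Z)=-\frac53e_1e_1^T$.

The pair $(A,N)$ is stable. Otherwise $T_A^*(V)=\mu V$ for some $\mu\ge0$ and some nonzero $V\ge0$. Pairing with $Z$ gives $\mu=0$ and $CV=0$. But then $T_F^*(V)=T_A^*(V)=0$, although $T_F$ is invertible.

Next, $P>0$. Indeed, let $Pv=0$ and $Y=T_A^{-1}(vv^T)\le0$. Then $B^TYB=-v^TPv=0$, so $YB=0$ and $T_F(Y)=vv^T$. By (8), $v=0$.

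For real $t$ we have
$$\mathcal R_\gamma(-tZ)=\big(\tfrac53t-1-t^2/\gamma^2\big)e_1e_1^T .$$
This vanishes for $\gamma=t=\frac65$, whence $\|\mathbb L\|\le\frac65$. For $\gamma=\frac32$ it vanishes at $X_*=-3Z$, and $A_{X_*}=F$.

If $X$ is a smallest solution, then $X-X_*\le0$, and $T_F(X-X_*)\ge0$ by (3). So (8) forces $X=X_*$. By Theorem 3.1 and Step 3, a smallest solution exists if and only if $\omega\le k$.

All data are computable in polynomial time, and their numerators and denominators are polynomially bounded in $d$. $\square$

*Proof of Corollary 3.6.* In Step 4, keep $B$ and take $A=F-Be_1^T$, $C=0$ and $\gamma=1$. Then $T_A(Z)=-e_1e_1^T$, and the arguments for stability and for $P>0$ apply again. The matrix $X_*=-Z$ solves the Riccati equation, with $A_{X_*}=F$. As before, $\mathcal S_1$ has a smallest element if and only if $\omega\le k$.

The type II Gramians are the matrices $-X^{-1}$ with $X\in\mathcal S_1$ and $X<0$. This correspondence preserves order, and the negative definite elements are dense in $\mathcal S_1$. $\square$

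### A.3 General lower bounds

Let $D=0$, and write $\mathcal S^0$ for the solution set with $C=0$ and $\gamma=1$. For arbitrary $C$ and $\|\mathbb L\|^2/\gamma^2<\theta<1$,
$$\mathcal S_\gamma\subset\gamma^2\mathcal S^0,\qquad (1-\theta)\gamma^2\mathcal S^0+\theta X'\subset\mathcal S_\gamma\quad\text{for some }X'<0. \tag{9}$$
The first inclusion follows by dropping $C^TC$. For the second, take $X'$ from Theorem 2.1(i) for the output matrix $C/\sqrt\theta$, and use concavity.

*Proof of Theorem 4.1.* (i) Let $\hat X<0$ maximize $\det(-X)$ on the compact convex set $\mathcal S_\gamma$. The first-order condition is $\operatorname{tr}(\hat X^{-1}X)\le n$ for all $X\in\mathcal S_\gamma$. The eigenvalues of $\hat X^{-1}X$ are nonnegative, so $n\hat X\le X$. Thus $n\hat X$ is an $n$-tight lower bound.

(ii) Let $k=n-1$, $\nu=\varepsilon(1,2,\dots,k)^T$ and $N_2=\operatorname{diag}(\nu)$, with $\varepsilon>0$ small. With $\mathbf 1$ the vector of ones, put
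$$A=\begin{bmatrix}-1&0\\-\nu&-\frac12(N_2^2+\varepsilon^3I)\end{bmatrix},\qquad N=\begin{bmatrix}0&0\\\mathbf 1&N_2\end{bmatrix},\qquad B=e_1 .$$
The $\nu_i$ are positive and distinct, so $(A,B)$ is controllable.

First take $C=0$ and $\gamma=1$, and write $-X=\left[\begin{smallmatrix}\zeta&q^T\\q&W\end{smallmatrix}\right]$. The diagonal blocks of $\mathcal R_1(X)$ are
$$2\zeta-\zeta^2+2q^T\nu-\mathbf 1^TW\mathbf 1\qquad\text{and}\qquad\Big[\big(\varepsilon^3+\tfrac12\varepsilon^2(i-j)^2\big)W_{ij}\Big]_{i,j}-qq^T .$$
For $\zeta=1$, $q=0$ and diagonal $W$, the off-diagonal blocks vanish, and
$$\mathcal R_1(X)=\operatorname{diag}(1-\operatorname{tr}W,\ \varepsilon^3W).$$
The choice $W=I/n$ proves stability. Each choice $W=e_ie_i^T$ gives an element of $\mathcal S^0$.

For arbitrary $X\in\mathcal S^0$, the second block implies
$$\|q\|^2\le\varepsilon^3\operatorname{tr}W,\qquad|W_{ij}|\le\varepsilon(W_{ii}+W_{jj})\quad(i\ne j).$$
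Hence $|s^TWs-\operatorname{tr}W|\le2k\varepsilon\operatorname{tr}W$ for all $s\in\{\pm1\}^k$. The first block gives $\mathbf 1^TW\mathbf 1\le1+\|q\|^2+\|\nu\|^2$, so
$$(1-2k\varepsilon-\varepsilon^3)\operatorname{tr}W\le1+k^3\varepsilon^2 .$$
Consequently $s^TWs\le1+O(\varepsilon)$, uniformly on $\mathcal S^0$.

Now let $C$ be arbitrary, and consider the vectors $v=(0,s^T)^T$. By (9),
$$\max_{X\in\mathcal S_\gamma}(-v^TXv)\le\gamma^2(1+O(\varepsilon)).$$
Again by (9), every lower bound has $-L_{ii}\ge(1-\theta)\gamma^2$ for $i\ge2$. Averaging over the signs gives some $v$ with
$$-v^TLv\ge(n-1)(1-\theta)\gamma^2 .$$
Choose $\varepsilon$ and $\theta$ so small that the ratio of these two bounds exceeds $\kappa$. The claim then holds for all $\gamma>\|\mathbb L\|/\sqrt\theta$. $\square$

*Proof of Theorem 4.2.* Take a finite set of points in $\mathbb Q^d$ that is not contained in a hyperplane. Let $a_1,\dots,a_q$ be the differences of its points. The width of the set is
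$$\ell=\min_{\|v\|=1}\mu(v),\qquad\text{where }\mu(v)=\max_j|a_j^Tv| .$$
Unless $\mathrm P=\mathrm{NP}$, the width cannot be approximated within any constant factor in polynomial time (Brieden [14]; see also [15]). We construct a system with
$$\frac1{4\ell^2}\le\varrho\le\frac5{\ell^2}. \tag{10}$$

Put $\eta=1/(4q)$. Let $A_1$ be block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-j^2&-\eta\end{smallmatrix}\right]$ for $j=1,\dots,q$. Set
$$b=(0,1,\dots,0,1)^T,\qquad U=\eta\,[0,a_1,\dots,0,a_q].$$
Then
$$g(s):=U(sI-A_1)^{-1}b=\sum_j\frac{\eta s}{s^2+\eta s+j^2}\,a_j .$$
At $s=i\omega$ with $\omega\ge0$, the $j$-th fraction has modulus at most $\min\{1,\eta/|j-\omega|\}$. It equals $1$ for $\omega=j$. Therefore
$$\tfrac12\mu(v)\le\|v^Tg\|_{H^\infty}\le2\mu(v). \tag{11}$$

The blocks of $A_1$ are Hurwitz and have disjoint spectra, so $(A_1,b)$ is controllable. Its Gramian $P_1>0$ is rational. Choose an integer $h\ge1$ of polynomial bit length with $h^2\ge\operatorname{tr}(P_1^{-1})\max_j\|a_j\|^2$, and define
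$$A=\begin{bmatrix}A_1&0\\0&-\frac12I\end{bmatrix},\qquad N=\begin{bmatrix}0&0\\U/h&0\end{bmatrix},\qquad B=\begin{bmatrix}hb\\0\end{bmatrix}.$$
These data are computable in polynomial time, and $N^2=0$. The pair $(A,N)$ is stable, because $T_A(\operatorname{diag}(Y,I))<0$ for a suitable $Y>0$. Moreover $P=\operatorname{diag}(h^2P_1,UP_1U^T)>0$.

Let $X\in\mathcal S^0$, and let $Z_1,Z_2$ be the diagonal blocks of $-X\ge0$. The upper left block of the Riccati inequality is
$$A_1^TZ_1+Z_1A_1+h^{-2}U^TZ_2U+h^2Z_1bb^TZ_1\le0. \tag{12}$$
By Theorem 2.1(ii) without noise, (12) is solvable for $Z_1$ exactly if $\|Z_2^{1/2}g\|_{H^\infty}\le1$. Applying (11) to a dominant eigenvector of $Z_2$ gives $\|Z_2\|_2\le4/\ell^2$.

Dropping the term with $Z_2$ shows that $-Z_1$ solves the deterministic inequality for $(A_1,hb)$ with zero output. Its smallest solution is $-(h^2P_1)^{-1}$. Indeed, this matrix solves the equation, and its closed-loop matrix $-P_1A_1^TP_1^{-1}$ has spectrum in the open right half-plane. Thus
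$$\|Z_1\|_2\le1/\max_j\|a_j\|^2\le1/\ell^2 .$$
Since $\|X\|_2\le\|Z_1\|_2+\|Z_2\|_2$, the upper bound in (10) follows.

Conversely, let the unit vector $v$ attain the width, and put $Z_2=vv^T/(4\ell^2)$. By (11), inequality (12) has a solution $Z_1$. Then $-\operatorname{diag}(Z_1,Z_2)\in\mathcal S^0$, which gives the lower bound in (10). $\square$
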